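# Efficient Estimation without Smoothing Parameters for Models with Nonignorable Missing Data and Other Moment Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Linton and Zhang (2018) estimate a model with nonignorable missing data by the generalized method of moments (GMM). Their estimator is efficient when the number of moments grows at a suitable rate, and generally inefficient when that number is fixed. This paper shows that efficiency does not require such a sequence. We minimize a quadratic reweighting cost plus a power $c$ of the remaining covariate imbalance. The criterion is a fixed functional of the empirical distribution, with no bandwidth, sieve dimension or vanishing penalty. For identified models with finite, nonsingular information, the estimator attains the efficiency bound in any dimension, with no smoothness in the covariates, in two cases. The first uses the Kolmogorov–Smirnov distance with $7/4<c<2$, and allows discontinuous moment functions from a VC-type class with six moments. The second uses the Cramér–von Mises distance with $1<c<2$, and requires bounded moment functions that are smooth in the parameter and satisfy a variance condition. Its linear expansion also holds under cluster and stratified sampling with unknown effective sample size. Efficiency fails for $c\ge2$. For $c=1$, and optimal instruments in the span of the test functions, we characterize the distances that give efficiency. The results also yield efficient estimators, free of density estimation, for quantile regression, parametric models and the center of symmetry.

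## 1 Introduction

Whether an outcome is recorded often depends on the outcome itself. The data are then missing not at random, and adjusting for covariates does not remove the bias. A common remedy is to parameterize the response probability and leave the outcome distribution unrestricted. Morikawa and Kim (2016) derive the efficiency bound for this model and attain it by kernel smoothing. Ai, Linton and Zhang (2018), hereafter ALZ, recast the model as a conditional moment restriction and apply GMM with $K$ moments, in order to avoid nonparametric estimation and bandwidth selection. A smoothing parameter nevertheless remains. Their efficiency theorem needs $K\to\infty$ and $K=o(N^{1/3})$, together with smooth conditional moments.

The same trade-off runs through the literature on conditional moment restrictions. Estimators that attain the bound of Chamberlain (1987) use a sequence indexed by the sample size. This may be a number of neighbors or series terms (Newey, 1990, 1993; Ai and Chen, 2003; Donald, Imbens and Newey, 2003), a bandwidth (Kitamura, Tripathi and Ahn, 2004), or a ridge parameter (Carrasco and Florens, 2000; Bennett and Kallus, 2023). Estimators with a fixed criterion are consistent but generally inefficient (Domínguez and Lobato, 2004; Lavergne and Patilea, 2013, with a fixed bandwidth). Li, Lu and Song (2026) recently reached the same conclusion for kernel minimum distance, and noted that efficient weighting calls for a regularized inversion. Parametric models offer a parallel. The minimum distance estimator of Wolfowitz (1957) needs no smoothing and is generally inefficient, while that of Beran (1977) is efficient and needs a density estimate.

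This paper shows that the trade-off can be avoided. ALZ propose choosing $K$ to minimize a Kolmogorov–Smirnov (KS) measure of covariate imbalance. We instead put the imbalance into the objective function, raised to a power $c<2$, and dispense with $K$. Since the power is below two, small imbalances are penalized heavily relative to the cost of reweighting. As sampling noise shrinks, the criterion enforces more and more moment restrictions without being told the sample size.

Theorems 1 and 2 prove efficiency for general moment models, with the KS distance ($7/4<c<2$) and the Cramér–von Mises (CvM) distance ($1<c<2$). Beyond identification and finite information, they require integrability and regularity in the parameter, but no smoothness of the optimal instrument. Theorem 3 applies them to missing data. Theorem 5 shows that the limit $c<2$ is sharp. Theorem 6 treats $c=1$ with bounded, smooth residuals and optimal instruments in the span of the test functions, and gives a necessary and sufficient condition on the distance. We are not aware of an earlier proof that a criterion free of the sample size attains Chamberlain's bound over a nonparametric class of distributions.

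The closest work is Bennett and Kallus (2023). Their variational method of moments allows an arbitrary regularizer, so the dual form of our criterion belongs to their general class. Their efficiency result for kernels uses a quadratic regularizer whose coefficient vanishes, but more slowly than $N^{-1/2}$. Related adversarial estimators are studied by Dikkala et al. (2020) and Kaji, Manresa and Pouliot (2023), and data-driven regularization by Tan and Syrgkanis (2026). Infimal convolutions of a divergence and a weak distance appear in Birrell et al. (2022). Hirshberg and Wager (2021) obtain efficiency from balancing weights and a fixed function class, with a penalty scaled by the sample size. Changing an exponent to remove a tuning constant is the idea behind the square-root lasso (Belloni, Chernozhukov and Wang, 2011).

Section 2 defines the estimator and Section 3 gives its large sample properties. Section 4 treats inference, and Section 5 the choice of exponent and distance. Section 6 gives other applications and Section 7 concludes. Technical assumptions and proofs are in the Appendix.

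## 2 Basic Framework and Estimation

Let $Z=(X^\top,Y)^\top$ with $X\in\mathbb R^r$, and let $T=1$ if $Y$ is observed and $T=0$ otherwise. The observation is $W=(T,X,TY)$. The response probability is $\pi(Z;\gamma_0)$ and the target is $\theta_0=E[U(Z)]$ for a known function $U$. Put $\beta=(\gamma,\theta)$ and

$$\rho(W,\gamma)=1-\frac{T}{\pi(Z;\gamma)},\qquad \eta(W,\beta)=\theta-\frac{T\,U(Z)}{\pi(Z;\gamma)}.$$

As ALZ observe,

$$E[\rho(W,\gamma_0)\mid X]=0,\qquad E[\eta(W,\beta_0)]=0. \tag{1}$$

**Assumption 2.1.** (i) The function $\pi$ is bounded away from zero and one, and has two bounded continuous derivatives in $\gamma$. (ii) The parameter space $\Gamma\times\Theta$ is compact and convex, and $\beta_0$ is an interior point and the only solution of (1). (iii) The matrix $E[DD^\top]$ is nonsingular, where $D(X)=E[\nabla_\gamma\pi/\pi\mid X]$ at $\gamma_0$. (iv) $\operatorname{Var}U(Z)>0$ and $E|U(Z)|^6<\infty$.

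We work with a general family $g(W,\beta)=(g_j(W,\beta))_{j\in\mathcal J}$ of moment functions, where $\beta\in\mathcal B\subset\mathbb R^d$ and $Pg(\beta_0)=0$. Here $Pf$ denotes the expectation of $f$ under $P$. For model (1), take $\mathcal J=\mathbb R^r\cup\{\star\}$ and

$$g_x=\rho(W,\gamma)\,1\{X\le x\},\qquad g_\star=\eta(W,\beta). \tag{2}$$

The sample mean of $g_x$ is the gap between the empirical distribution function of $X$ and its inverse probability weighted version. We measure this imbalance in one of two norms:

$$\text{KS: }\ \|y\|=\sup_j|y_j|,\qquad\qquad \text{CvM: }\ \|y\|=\Big(\int y_j^2\,d\mu(j)\Big)^{1/2}.$$

The finite measure $\mu$ is fixed. For (2), it has a positive density on $\mathbb R^r$ and an atom at $\star$.

Let $\hat P$ be any probability measure, usually the empirical measure $P_N$, and fix $c\ge1$.

**Step I.** Compute $\check\beta=\arg\min_\beta\|\hat Pg(\beta)\|$.

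**Step II.** Compute $\hat\beta=\arg\min_\beta Q(\beta)$, where

$$Q(\beta)=\min_{e\in L^2(\hat P)}\Big\{\tfrac12\hat Pe^2+\big\|\hat Pg(\beta)-\hat P[e\,g(\check\beta)]\big\|^c\Big\}. \tag{3}$$

The function $e$ adjusts the weights of the observations, and the second term is the imbalance left after the adjustment. Setting $e=0$ gives the minimum distance criterion. With finitely many moments, forcing the second term to vanish gives one half of the optimally weighted GMM criterion of Hansen (1982).

For each $\beta$, problem (3) is convex. With the CvM norm, $c<2$ and $\hat\Omega=\hat P[g(\check\beta)\otimes g(\check\beta)]$, it reduces to a scalar search:

$$2Q(\beta)=\inf_{\alpha>0}\Big\{\big\langle \hat Pg(\beta),(\hat\Omega+\alpha)^{-1}\hat Pg(\beta)\big\rangle+(2-c)(c\alpha)^{c/(2-c)}\Big\}.$$

This follows from the identity $2\|v\|^c=\inf_{\alpha>0}\{\|v\|^2/\alpha+(2-c)(c\alpha)^{c/(2-c)}\}$.

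The sample size appears in neither step. In particular, duplicating every observation leaves the estimator unchanged.

## 3 Asymptotic Theory

Let $\mathcal T$ be the closure in $L^2(P)$ of the linear combinations of the $g_j(\cdot,\beta_0)$. For the CvM norm these combinations are $\langle\lambda,g(\cdot,\beta_0)\rangle$ with $\lambda\in L^2(\mu)$. Assumption 1 in the Appendix requires identification and a vector $S$, with components in $\mathcal T$, such that the derivative of $Pg(\beta)$ at $\beta_0$ is $B=P[g(\beta_0)S^\top]$. Define

$$\mathcal I=P[SS^\top],\qquad \psi=-\mathcal I^{-1}S.$$

Optimal GMM based on a finite-dimensional subspace of $\mathcal T$ has information equal to the variance of the projection of $S$ on that subspace. So $\mathcal I^{-1}$ is the greatest lower bound on the variances of all such estimators. In each of our applications it is the semiparametric efficiency bound, and $\psi$ is the efficient influence function.

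We first record that the estimator is Fisher consistent and continuous at the model.

**Lemma 1.** *Suppose that Assumption 1 holds, $\|g\|$ is bounded and $1\le c\le2$. If $\sup_\beta\|(\hat P-P)g(\beta)\|\le\epsilon\le1$, then $|\hat\beta-\beta_0|\le C\epsilon^{c/2}$, where $C$ does not depend on $\hat P$.*

The next two theorems are the main results.

**Theorem 1.** *Use the KS norm with $7/4<c<2$, and let $\hat P=P_N$ for an i.i.d. sample. Suppose that Assumption 1 holds, together with Assumption 2 (a VC-type class with six moments, Hölder continuous in $\beta$ in mean square). Then*

$$\hat\beta-\beta_0=P_N\psi+o_p(N^{-1/2}),\qquad \sqrt N(\hat\beta-\beta_0)\to N(0,\mathcal I^{-1})\ \text{ in distribution.}$$

*The conclusion holds for any points that minimize the two criteria to within $o_p(1/N)$.*

**Theorem 2.** *Use the CvM norm with $1<c<2$. Suppose that Assumption 1 holds, together with Assumption 3 (bounded moment functions with two bounded derivatives in $\beta$, and a variance condition). Let $\hat P$ satisfy the moment bounds of Assumption 4 with some rate $t\to0$. Then*

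$$\hat\beta-\beta_0=\hat P\psi+o_p(t).$$

Assumption 4 covers i.i.d. sampling with $t=N^{-1/2}$, and there Theorem 2 gives efficiency. It also covers the bootstrap, stratified sampling, and independent clusters with arbitrary sizes and arbitrary internal dependence. The estimator is not told $t$. This shows that the criterion does not merely recover $N$ from the empirical measure. Under these other designs we claim the expansion, but not optimality for the design.

To apply the results to missing data, define at the true parameter

$$O=\frac{1-\pi}{\pi},\qquad \sigma^2(X)=E[O\mid X],\qquad R(X)=\frac{E[OU\mid X]}{\sigma^2(X)},$$

$$\mathcal I_\gamma=E\Big[\frac{DD^\top}{\sigma^2}\Big],\qquad \ell=E\Big[(U-R)\frac{\nabla_\gamma\pi}{\pi}\Big].$$

**Theorem 3.** *Under Assumption 2.1 and i.i.d. sampling, use the moments (2). Take either the KS norm with $7/4<c<2$ or, if $U$ is bounded, the CvM norm with $1<c<2$. Then $(\hat\gamma,\hat\theta)$ is asymptotically linear with influence function*

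$$\psi_\gamma=-\mathcal I_\gamma^{-1}\frac{D}{\sigma^2}\rho,\qquad \psi_\theta=-(\eta-R\rho)-\ell^\top\psi_\gamma .$$

*It therefore attains the bound of Morikawa and Kim (2016).*

The covariates may have any dimension and any distribution. The functions $D$, $\sigma^2$ and $R$ need not be continuous. Identification by a chosen finite set of moments, which ALZ assume, is not needed.

## 4 Inference

Confidence sets can be formed without estimating a variance.

**Theorem 4.** *Let the data be i.i.d.*

*(a) Under the conditions of Theorem 1 or Theorem 2, for any $k\times d$ matrix $L$ of rank $k$,*

$$2N\Big\{\inf_{L\beta=L\beta_0}Q(\beta)-\inf_\beta Q(\beta)\Big\}\to\chi^2_k\quad\text{in distribution.}$$

*(b) Under the conditions of Theorem 2, the nonparametric bootstrap consistently estimates the distribution of $\sqrt N(\hat\beta-\beta_0)$.*

## 5 Selection of the Exponent and the Distance

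Multiplying (3) by $N$ and putting the moments on the root-$N$ scale gives the imbalance the coefficient $N^{1-c/2}$. This diverges exactly when $c<2$, and the restriction is necessary.

**Theorem 5.** *Let $c\ge2$. There is a model satisfying Assumption 2.1, with bounded $U$ and a binary covariate, in which the conclusion of Theorem 3 fails for both norms.*

Thus, among exponents $c>1$, the CvM estimator is efficient in every such model if and only if $c<2$.

We now ask which distances can be used, and give an exact answer for $c=1$. Fix the distribution of $X$. Let $\mathcal F$ be a convex, symmetric class of functions of $X$ that is bounded by one and contains the constant $1$. For a scalar restriction $E[\rho(W,\gamma_0)\mid X]=0$, apply Steps I and II to the moments $g_f=f(X)\rho(W,\gamma)$, $f\in\mathcal F$, with the supremum norm.

Write $D=E[\nabla_\gamma\rho\mid X]$ and $\sigma^2=E[\rho^2\mid X]$ at $\gamma_0$. Call the model *$\mathcal F$-regular* if the following hold.

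1. The parameter space is compact and convex with $\gamma_0$ in its interior, and $\rho$ is bounded with two bounded continuous derivatives in $\gamma$.
2. The variance $\sigma^2$ is bounded away from zero, and $\mathcal I=E[DD^\top/\sigma^2]$ is nonsingular.
3. For each $\gamma\ne\gamma_0$, some $f\in\mathcal F$ has $P[f\rho(\gamma)]\ne0$.
4. The components of the optimal instrument $a=D/\sigma^2$ lie in the linear span of $\mathcal F$.

With independent random signs $\varepsilon_i$, define

$$F_N=\sup_{f\in\mathcal F}\Big\{\frac1N\sum_{i=1}^N\varepsilon_if(X_i)-\frac12P_Nf^2\Big\},\qquad K_N=2N\,E[F_N\mid X_1,\dots,X_N].$$

This is a rescaling of the offset Rademacher complexity of Liang, Rakhlin and Sridharan (2015). For the linear span of $K$ functions that are linearly independent on the sample, the same formula gives $K_N=K$. We therefore call $K_N$ the effective number of moments.

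**Theorem 6.** *Let $c=1$ and let the data be i.i.d. The expansion*

$$\hat\gamma-\gamma_0=-\mathcal I^{-1}P_N[a\rho(\gamma_0)]+o_p(N^{-1/2})$$

*holds in every $\mathcal F$-regular model if and only if $K_N=o_p(\sqrt N)$. This condition holds for every Donsker class. For the bounded Lipschitz class, with $X$ uniform on $[0,1]^r$, it holds if $r=1$ and fails if $r\ge2$.*

So the KS distance qualifies in every dimension, while the Wasserstein-type distance fails already with two continuous covariates.

## 6 Other Applications

Theorem 1 settles three further problems with the same criterion. In each, the data are i.i.d., $7/4<c<2$, and $\beta_0$ is interior to a compact convex set. The function classes are built from indicators of orthants and half-spaces, so they are bounded and of VC type.

**Quantile regression, with or without instruments.** Let $\rho=\tau-1\{Y\le V^\top\beta\}$ and $g_x=\rho\,1\{X\le x\}$. Suppose that $V$ is bounded and that the conditional density $f(y\mid V,X)$ is uniformly bounded and uniformly Lipschitz in $y$. Suppose also that $\beta_0$ is the only solution of $E[\rho\mid X]=0$, and that $E[DD^\top]$ is nonsingular for $D=-E[Vf(V^\top\beta_0\mid V,X)\mid X]$. The conditions on the density give the expansion in Assumption 1 and the continuity in Assumption 2, with $S=D\rho/\{\tau(1-\tau)\}$. The estimator attains Chamberlain's bound. Neither it nor the test in Theorem 4(a) estimates a density, in contrast to Newey and Powell (1990).

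**Parametric models.** Let $g_x=1\{W\le x\}-F_\beta(x)$, so that Step I is Wolfowitz's estimator. Suppose that the model is differentiable in quadratic mean at $\beta_0$, with score $\dot\ell$ and nonsingular information. Suppose that $\beta\mapsto F_\beta$ is injective and continuous in the supremum norm, with a first-order remainder $O(|\beta-\beta_0|^{3/2})$ in that norm. Then $\mathcal T$ contains all mean-zero functions and $S=-\dot\ell$, so the estimator attains the Cramér–Rao bound. By Lemma 1, any perturbation of $F_{\beta_0}$ of KS size $\epsilon$ moves it by $O(\epsilon^{c/2})$.

**Center of symmetry.** Let $W-\beta_0$ have an unknown symmetric density $f$ with finite Fisher information and distribution function $F$. Take $g_x=1\{W\le\beta+x\}-1\{W>\beta-x\}$ for $x\ge0$. With $\delta=\beta-\beta_0$,

$$Pg_x(\beta)=F(x+\delta)-F(x-\delta).$$

Finite information makes $f$ bounded and $f'$ square integrable, so $f$ is Hölder continuous of order $1/2$. Hence Assumptions 1 and 2 hold with $B_x=2f(x)$. The space $\mathcal T$ consists of the odd functions of $W-\beta_0$, and $S=(f'/f)(W-\beta_0)$. The estimator is adaptive under the minimal condition of Stone (1975), with no smoothing.

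## 7 Discussion

An expanding set of moments is not needed for efficiency in the missing data model, or in the other models above. A fixed criterion suffices if it penalizes imbalance with a power below two and uses a suitable distance.

The results have limits. The user still chooses a norm and an exponent. Within the stated ranges these choices do not affect the limit distribution, but they will matter in finite samples, which we have not studied. The convergence is pointwise in $P$, and uniform efficiency should not be expected without smoothness (Robins and Ritov, 1997). We do not know whether Theorem 1 extends to $c\le7/4$. Finally, all results assume that the moment restrictions are correct, and the minimization over $\beta$ need not be convex.

## 8 Appendix

### 8.1 Assumptions

Write $g_0=g(\cdot,\beta_0)$ and $\delta=\beta-\beta_0$. The letter $C$ denotes constants that may change from line to line. Function classes are assumed suitably measurable, as in van der Vaart and Wellner (1996).

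**Assumption 1.** The set $\mathcal B$ is compact and convex, with $\beta_0$ in its interior. There are $S\in\mathcal T^d$ and $\kappa>0$ such that, with $B=P[g_0S^\top]$, for all $\beta\in\mathcal B$,

$$\|Pg(\beta)\|\ge\kappa|\delta|,\qquad \|Pg(\beta)-B\delta\|\le C|\delta|^{3/2}.$$

These inequalities imply that $\mathcal I$ is nonsingular. Conversely, given the second, the first follows by compactness if $\mathcal I$ is nonsingular and $Pg(\beta)$ is continuous and vanishes only at $\beta_0$. Indeed, $Bh=0$ forces $h^\top S=0$, because $h^\top S\in\mathcal T$.

**Assumption 2.** The class $\{g_j(\cdot,\beta)\}$ has an envelope $G$ with $PG^6<\infty$. It is of VC type: its $L^2(P')$ covering numbers at radius $\epsilon\|G\|_{P',2}$ are at most $(C/\epsilon)^C$, uniformly over finitely supported $P'$. Also $\sup_jP\{g_j(\beta)-g_j(\beta_0)\}^2\le C|\delta|$.

**Assumption 3.** The space $H=L^2(\mu)$ is separable. The map $\beta\mapsto g(w,\beta)\in H$ is twice continuously differentiable, and it and its two derivatives are bounded uniformly in $(w,\beta)$. For all $\lambda\in H$,

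$$P|\langle\lambda,\nabla_\beta g_0\rangle|^2\le C\,P\langle\lambda,g_0\rangle^2.$$

**Assumption 4.** The random probability measures $\hat P$ and the numbers $t\to0$ satisfy, for every function $f$ with values in a separable Hilbert space,

$$E\|(\hat P-P)f\|^2\le Ct^2P\|f\|^2,\qquad E\|(\hat P-P)f\|^4\le C\{t^4(P\|f\|^2)^2+t^6P\|f\|^4\}.$$

Assumption 4 holds if $\hat P=\sum_kw_k\hat P_k$, where the $\hat P_k$ are independent random probability measures, the weights are nonrandom with $0\le w_k\le t^2$, and $E\hat P=P$. To see this, combine Jensen's inequality with

$$E\Big\|\sum_k\xi_k\Big\|^4\le3\Big(\sum_kE\|\xi_k\|^2\Big)^2+\sum_kE\|\xi_k\|^4$$

for independent centered $\xi_k$. This covers i.i.d., cluster and stratified samples. The bootstrap follows by applying the bounds first given the data and then unconditionally.

### 8.2 Proof of Lemma 1

Taking $e=0$ in (3), and then using the optimal $e$, gives

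$$Q(\beta)\le\|\hat Pg(\beta)\|^c,\qquad \|\hat Pg(\beta)\|\le Q(\beta)^{1/c}+\big\{2Q(\beta)\,\hat P\|g(\check\beta)\|^2\big\}^{1/2}. \tag{4}$$

Hence $Q(\hat\beta)\le Q(\beta_0)\le\epsilon^c$, and $\kappa|\hat\beta-\beta_0|\le\epsilon+\|\hat Pg(\hat\beta)\|\le C\epsilon^{c/2}$. ∎

### 8.3 Proof of Theorem 1

Put $t=N^{-1/2}$, $\mathbb G_N=\sqrt N(P_N-P)$ and $M=N^{1-c/2}$. Then $M\to\infty$, and $M\le N^{1/8-\epsilon_0}$ for some $\epsilon_0>0$.

We use two maximal inequalities for VC-type classes with envelope $G$. First, for $k\ge2$, the supremum of $|\mathbb G_Nf|$ has bounded $k$th moment when $PG^k<\infty$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Second, if $PG^6<\infty$ and $\sup_fPf^2\le s^2$ with $s\ge1/N$, then

$$E\sup_f|\mathbb G_Nf|\le C(s+N^{-1/3})\log N \tag{5}$$

(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). The first inequality and Assumption 1 give $\check\beta-\beta_0=O_p(t)$.

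**Step 1: a perturbation bound.** For a bounded family $(a_j)$ in a Hilbert space, with Gram kernel $\Omega$, define

$$\varphi(y,\Omega)=\min_e\Big\{\tfrac12|e|^2+M\sup_j|y_j-\langle e,a_j\rangle|^c\Big\}=\sup_\lambda\Big\{\lambda^\top y-\tfrac12\lambda^\top\Omega\lambda-p(\lambda)\Big\}.$$

Here $\lambda$ has finite support, $q=c/(c-1)>2$, and $p(\lambda)=(c-1)c^{-q}M^{1-q}\|\lambda\|_1^q$. The equality is Fenchel duality for finite $\mathcal J$. It extends to any $\mathcal J$ by weak compactness of balls.

If $\lambda$ is optimal along its own ray, the dual objective equals $\frac12\lambda^\top\Omega\lambda+(q-1)p(\lambda)\ge p(\lambda)$. So if $\varphi(y,\Omega)\le AM$, the supremum can be restricted to $\|\lambda\|_1\le C_AM$. In that case, for any other pair $(y',\Omega')$,

$$\varphi(y',\Omega')\ge\varphi(y,\Omega)-C_A'\Big\{M\|y-y'\|+M^2\sup_{j,k}|\Omega_{jk}-\Omega'_{jk}|\Big\}. \tag{6}$$

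Rescaling (3) gives $NQ(\beta)=\varphi(\sqrt NP_Ng(\beta),\hat\Omega)$, where $\hat\Omega_{jk}=P_N[g_j(\check\beta)g_k(\check\beta)]$.

**Step 2: reduction to a finite convex problem.** Choose increasing finite sets $\mathcal J_N$, of size $2\le m\le N^C$, such that each $g_{0j}$ is within $1/N$ in $L^2(P)$ of some $g_{0j^\circ}$ with $j^\circ\in\mathcal J_N$. Take $j^\circ=j$ on $\mathcal J_N$. Let $\Omega_{jk}=P[g_{0j}g_{0k}]$ and $\xi=\mathbb G_Ng_0$. A superscript $\circ$ means that each index $j$ is replaced by $j^\circ$.

Fix $A$. By (5) and Assumptions 1 and 2, uniformly in $|h|\le A\sqrt M$,

$$\big\|\sqrt NP_Ng(\beta_0+th)-\xi^\circ-B^\circ h\big\|=O_p(N^{-1/4}M^{3/4}\log N)=o_p(1/M).$$

The products $g_j(\beta)g_k(\beta)$ form a VC-type class with a square integrable envelope. Therefore

$$\sup_{j,k}|\hat\Omega_{jk}-\Omega^\circ_{jk}|=O_p\big(t+|\check\beta-\beta_0|^{1/2}\big)=O_p(N^{-1/4})=o_p(1/M^2).$$

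Let $\varphi_N(y)=\varphi(y^\circ,\Omega^\circ)$, which is a convex function of the coordinates of $y$ in $\mathcal J_N$. Define the convex process

$$D_N(h)=\varphi_N(\xi+Bh)-\varphi_N(\xi).$$

The choice $e=h^\top S$ shows that $\varphi_N(\xi+Bh)\le\frac12h^\top\mathcal Ih+M\|\xi\|^c=O_p(M)$ uniformly in $|h|\le A\sqrt M$. The choice $e=0$ shows that $NQ(\beta_0+th)=O_p(M)$ uniformly in $|h|\le A$. Applying (6) in both directions gives

$$N\{Q(\beta_0+th)-Q(\beta_0)\}\ \begin{cases}=D_N(h)+o_p(1)&\text{uniformly in }|h|\le A,\\ \ge D_N(h)-o_p(1)&\text{uniformly in }|h|\le A\sqrt M.\end{cases} \tag{7}$$

**Step 3: the Gaussian problem.** Fix $h$ and $\epsilon>0$, and put $s=h^\top S$. Since $s\in\mathcal T$, there is a finite combination $s_\epsilon=b^\top g_0$ with $\|s-s_\epsilon\|_{P,2}\le\epsilon$, whose support lies in $\mathcal J_N$ for large $N$. Define

$$T_N(y)=\varphi_N(y+Bh)-\varphi_N(y)-b^\top y-\tfrac12Ps^2.$$

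Let $\Sigma$ be the symmetric square root of $\Omega$ restricted to $\mathcal J_N$, and let $\zeta$ be standard normal in $\mathbb R^m$. We claim that

$$\limsup_NE|T_N(\Sigma\zeta)|\le C\epsilon, \tag{8}$$

where $C$ does not depend on $\epsilon$.

The map sending $g_{0j}$ to the $j$th column of $\Sigma$ extends to a linear isometry on the span of these functions. Let $\mu$ be the image of the projection of $s$ on that span, and let $\mu_\epsilon=\Sigma b$. Then

$$\Sigma\mu=Bh\ \text{ on }\mathcal J_N,\qquad |\mu|\le\|s\|_{P,2},\qquad |\mu-\mu_\epsilon|\le\epsilon,\qquad \mu_\epsilon^\top\mu=P[s_\epsilon s].$$

The function

$$\phi(z)=\varphi_N(\Sigma z)=\min_u\big\{\tfrac12|u|^2+M\|\Sigma(z-u)\|^c\big\}$$

is the Moreau envelope of an even convex function. Its gradient is the minimizer $u(z)$, which is odd and 1-Lipschitz. Let $v(z)=\Sigma\{z-u(z)\}$. For $z=\zeta+\tau\mu$ with $0\le\tau\le1$,

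$$\mu^\top u(z)=b^\top\Sigma\zeta+\tau P[s_\epsilon s]+(\mu-\mu_\epsilon)^\top u(z)-b^\top v(z). \tag{9}$$

By oddness, $(\mu-\mu_\epsilon)^\top u(\zeta)$ has mean zero. By the Gaussian Poincaré inequality, its variance is at most $\epsilon^2$. So the third term in (9) has expected absolute value at most $\epsilon(1+|\mu|)$.

For the last term, fix $N_0$, and let $\Pi$ project onto the span of the columns of $\Sigma$ indexed by $\mathcal J_{N_0}$. Using $u=\Pi\zeta+\tau\mu$ as a trial point gives

$$M\|v(z)\|^c\le\phi(z)\le\tfrac12|\Pi\zeta+\tau\mu|^2+M\|\Sigma(\zeta-\Pi\zeta)\|^c.$$

The first term on the right has expectation bounded in $N$. Now let $j'\in\mathcal J_{N_0}$ be the approximant of $j$. The $j'$th coordinate of $\Sigma(\zeta-\Pi\zeta)$ vanishes, so Jensen's inequality gives

$$E\|\Sigma(\zeta-\Pi\zeta)\|\le E\max_j|(\Sigma\zeta)_j-(\Sigma\zeta)_{j'}|.$$

By Dudley's entropy bound, this tends to zero as $N_0\to\infty$, uniformly in $N\ge N_0$. Since $M\to\infty$, we get $\sup_\tau E\|v(z)\|\to0$. Integrating (9) over $\tau$ proves (8).

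**Step 4: removing normality.** We smooth the maximum, as in Chernozhukov, Chetverikov and Kato (2013), and then use Lindeberg's method. Put $\nu=M\log^2N$ and

$$n(v)=\nu^{-1}\log\sum_{j\in\mathcal J_N}2\cosh(\nu v_j),\qquad \tilde F(v)=M\,n(v)^c.$$

Then $\max(\|v\|,1/\nu)\le n(v)\le\|v\|+C/(M\log N)$. Define

$$\tilde\varphi(y)=\min_u\{\tfrac12|u|^2+\tilde F(y-\Sigma u)\},$$

and write $\Upsilon=1+\|y\|$. The optimal residual for $\varphi_N(y)$ has norm at most $\|y\|$, so

$$0\le\tilde\varphi(y)-\varphi_N(y)\le C\Upsilon/\log N. \tag{10}$$

Along a direction $z$, the first three derivatives of $n$ are the mean, $\nu$ times the variance, and $\nu^2$ times the third central moment of a random variable bounded by $\|z\|$. Thus $|n'|\le\|z\|$, $0\le n''\le\nu\|z\|^2$ and $|n'''|\le2\nu\|z\|n''$. Together with $1/n\le\nu$, these give

$$|\tilde F'|\le2Mn^{c-1}\|z\|,\qquad 0\le\tilde F''\le4M\nu n^{c-1}\|z\|^2,\qquad |\tilde F'''|\le5\nu\|z\|\tilde F''.$$

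Move $y$ in the direction $z$. The minimizer $u$ solves $u=\Sigma\nabla\tilde F(v)$ with $v=y-\Sigma u$. It is smooth by the implicit function theorem, and $\dot v=z-\Sigma\dot u$. Differentiating, and using the envelope theorem, we obtain

$$\tilde\varphi'=d\tilde F[z],\qquad \tilde\varphi''=\min_w\big\{|w|^2+d^2\tilde F[z-\Sigma w,z-\Sigma w]\big\},\qquad \tilde\varphi'''=d^3\tilde F[\dot v,\dot v,\dot v].$$

The differentials are evaluated at $v$, and the minimum is attained at $w=\dot u$.

At the minimizer, $n(v)\le n(y)\le\Upsilon$ for large $N$. The choice $w=0$ then bounds $\tilde\varphi''$, $|\dot u|^2$ and $d^2\tilde F[\dot v,\dot v]$ by $4M\nu\Upsilon\|z\|^2$. Since $\|\Sigma w\|\le C|w|$, we also have $\|\dot v\|\le C(M\nu\Upsilon)^{1/2}\|z\|$. Consequently

$$|\tilde\varphi'|\le2M\Upsilon\|z\|,\qquad |\tilde\varphi''|\le4M\nu\Upsilon\|z\|^2,\qquad |\tilde\varphi'''|\le C\nu(M\nu\Upsilon)^{3/2}\|z\|^3.$$

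Let $\tilde T_N$ be $T_N$ with $\tilde\varphi$ in place of $\varphi_N$, and let $\chi$ be a bounded function with three bounded derivatives. The third derivative of $\chi\circ\tilde T_N$ along $z$ is at most $CM^4(\log N)^5\Upsilon^3\|z\|^3$.

Now replace the summands $t\,g_0(W_i)$ of $\xi$, one at a time, by independent Gaussian vectors with the same mean and covariance. The hybrid sums have bounded third moments in the supremum norm, by the first maximal inequality and Dudley's bound. The unscaled summands have bounded sixth moments. Taylor's theorem therefore gives

$$\big|E\chi(\tilde T_N(\xi))-E\chi(\tilde T_N(\Sigma\zeta))\big|\le CN^{-1/2}M^4(\log N)^5\to0.$$

Given $\epsilon'>0$, choose $\chi$ with $0\le\chi\le1$, $\chi(0)=0$ and $\chi=1$ outside $[-\epsilon',\epsilon']$. By (8) and (10),

$$\limsup_NP(|T_N(\xi)|>2\epsilon')\le C_{\epsilon'}\,\epsilon,$$

where $C_{\epsilon'}$ does not depend on $\epsilon$. Also $b^\top\xi=\mathbb G_Ns_\epsilon$ and $E|\mathbb G_N(s-s_\epsilon)|\le\epsilon$. Letting $\epsilon\to0$ yields, for each $h$,

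$$D_N(h)=h^\top\mathbb G_NS+\tfrac12h^\top\mathcal Ih+o_p(1). \tag{11}$$

**Step 5: conclusion.** The function $D_N(h)-h^\top\mathbb G_NS$ is convex and converges pointwise in probability. So (11) holds uniformly on compact sets (Pollard, 1991).

Let $\beta_0+t\tilde h$ be any point at which $NQ\le NQ(\beta_0)+o_p(1)$. By (4) and Assumption 1, $\tilde h=O_p(\sqrt M)$. By (7), $D_N(\tilde h)\le o_p(1)$.

For large fixed $A$, (11) shows that $D_N\ge1$ on the sphere $|h|=A$ with probability close to one. Since $D_N$ is convex and $D_N(0)=0$, the same bound then holds outside the sphere. Hence $\tilde h=O_p(1)$.

By (7) and (11), uniformly on compact sets,

$$N\{Q(\beta_0+th)-Q(\beta_0)\}=h^\top\mathbb G_NS+\tfrac12h^\top\mathcal Ih+o_p(1). \tag{12}$$

Therefore $\sqrt N(\hat\beta-\beta_0)=-\mathcal I^{-1}\mathbb G_NS+o_p(1)$. ∎

### 8.4 Proof of Theorem 2

Let $\Omega=P[g_0\otimes g_0]$. For $\alpha>0$, put $b_\alpha=(\Omega+\alpha)^{-1}B$ and $S_\alpha=\langle b_\alpha,g_0\rangle$.

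**Step 1: a maximal inequality.** Consider one component of $S$. Let $(\omega_k,\lambda_k)$ be the eigenpairs of $\Omega$ with $\omega_k>0$. The functions $e_k=\omega_k^{-1/2}\langle\lambda_k,g_0\rangle$ form an orthonormal basis of $\mathcal T$. Writing $S=\sum s_ke_k$, we have

$$b_\alpha=\sum_k\frac{\omega_k^{1/2}s_k}{\omega_k+\alpha}\lambda_k,\qquad S_\alpha=\sum_k\frac{\omega_ks_k}{\omega_k+\alpha}e_k.$$

By dominated convergence, as $\alpha\to0$,

$$P(S_\alpha-S)^2\to0,\qquad \alpha\|b_\alpha\|^2\to0. \tag{13}$$

The function $\Phi(\alpha)=PS_\alpha^2+t^2\|b_\alpha\|^2$ is continuous and decreasing. Since $(x-y)^2\le|x^2-y^2|$ for numbers of the same sign,

$$P(S_\alpha-S_{\alpha'})^2+t^2\|b_\alpha-b_{\alpha'}\|^2\le|\Phi(\alpha)-\Phi(\alpha')|.$$

Let $\Xi(\alpha)=t^{-1}(\hat P-P)[(1,g_0)S_\alpha]$, a continuous process in $\mathbb R\oplus H$. Since $g_0$ is bounded, $|S_\alpha-S_{\alpha'}|\le C\|b_\alpha-b_{\alpha'}\|$. Assumption 4 then gives

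$$E\|\Xi(\alpha)-\Xi(\alpha')\|^4\le C\{\Phi(\alpha)-\Phi(\alpha')\}^2.$$

Take $\alpha_1\to0$ with $\alpha_1\ge t^2$, and apply dyadic chaining in the time scale $\Phi$. At level $k$, the largest increment has $L^4$ norm at most $C2^{-k/4}\{\Phi(t^2)-\Phi(\alpha_1)\}^{1/2}$. By (13), $\Phi(t^2)-\Phi(\alpha_1)\to0$. Summing over $k$, and using the second moment bound for $S_{\alpha_1}-S$, we get

$$\sup_{t^2\le\alpha\le\alpha_1}\big\|(\hat P-P)[(1,g_0)(S_\alpha-S)]\big\|=o_p(t). \tag{14}$$

**Step 2: preliminary rates.** Since $g$ is Lipschitz in $\beta$, a finite covering of $\mathcal B$ shows that $\sup_\beta\|(\hat P-P)g(\beta)\|=o_p(1)$. So $\check\beta$ is consistent, and by Lemma 1 so is $\hat\beta$.

Put $\Delta=t+|\delta|$. Taylor's theorem and Assumption 4 give, uniformly in $\beta$,

$$\hat Pg(\beta)=\hat Pg_0+B\delta+O_p(\Delta^2),\qquad \hat P\nabla_\beta g(\beta)=B+O_p(\Delta). \tag{15}$$

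Hence $\check\delta=\check\beta-\beta_0=O_p(t)$. In the same way, in operator norm,

$$\hat\Omega-\Omega=(\hat P-P)[g_0\otimes g_0]+P\big[(\nabla_\beta g_0\,\check\delta)\otimes g_0+g_0\otimes(\nabla_\beta g_0\,\check\delta)\big]+O_p(t^2).$$

Apply this operator to $b_\alpha$. The first term is $O_p(t)$ by (14). The second is $O_p(t)$ by the variance condition in Assumption 3. The third is $O_p(t)$ because $\|b_\alpha\|\le C/t$. Thus

$$\sup_{t^2\le\alpha\le\alpha_1}\|(\hat\Omega-\Omega)b_\alpha\|=O_p(t). \tag{16}$$

**Step 3: the gradient.** Let $v$ be the optimal residual in (3), and let $\lambda=c\|v\|^{c-2}v$, with $\lambda=0$ if $v=0$. The first-order condition is $e=\langle\lambda,g(\check\beta)\rangle$. It follows that

$$\hat Pg(\beta)=(\hat\Omega+\alpha)\lambda,\qquad \alpha=\|v\|^{2-c}/c.$$

The value of (3) is convex in the vector $\hat Pg(\beta)$. Holding $e$ fixed gives a differentiable upper bound that touches it. So it is differentiable, and

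$$\nabla Q(\beta)=\langle\hat P\nabla_\beta g(\beta),\lambda\rangle.$$

Take any $\epsilon_N\to0$. All statements below are uniform in $|\delta|\le\epsilon_N$. Since $\|v\|\le\|\hat Pg(\beta)\|$ and $1<c<2$, both $\|\lambda\|$ and $\alpha$ are $o_p(1)$.

Put $\bar\alpha=\max(\alpha,\Delta^2)$ and $b=b_{\bar\alpha}$. With probability tending to one, $\bar\alpha\in[t^2,\alpha_1]$ for some nonrandom $\alpha_1\to0$. By (13), $\Delta\|b\|=o_p(1)$. Since $B=(\Omega+\bar\alpha)b$,

$$\langle B,\lambda\rangle=\langle b,\hat Pg(\beta)\rangle-\langle(\hat\Omega-\Omega)b,\lambda\rangle+(\bar\alpha-\alpha)\langle b,\lambda\rangle.$$

The second term is $o_p(t)$ by (16). The third is at most $\Delta^2\|b\|\|\lambda\|=o_p(\Delta)$. By (15), the first is

$$\hat PS_{\bar\alpha}+P[S_{\bar\alpha}S^\top]\delta+O_p(\Delta^2\|b\|).$$

Using (13), (14) and (15), we conclude that

$$\nabla Q(\beta)=\hat PS+\mathcal I\delta+o_p(t+|\delta|). \tag{17}$$

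Choose $\epsilon_N$ so that $|\hat\beta-\beta_0|\le\epsilon_N$ with probability tending to one. Then $\nabla Q(\hat\beta)=0$ and $\hat PS=O_p(t)$, and the theorem follows. ∎

### 8.5 Proofs of Theorems 3 and 4

**Theorem 3.** Direct calculation gives $E[\rho^2\mid X]=\sigma^2$, $E[\eta\rho\mid X]=R\sigma^2$ and $E[\nabla_\gamma\rho\mid X]=D$. Thus $\eta^\perp=\eta-R\rho$ is orthogonal to every $f(X)\rho$. Since $\eta^\perp=\theta_0-U+(U-R)\rho$,

$$\omega:=E(\eta^\perp)^2=\operatorname{Var}U+E[O(U-R)^2]>0.$$

A finite signed measure on $\mathbb R^r$ is determined by its values on almost all orthants. So, for either norm,

$$\mathcal T=\{f(X)\rho+s\eta:\ Ef^2<\infty,\ s\in\mathbb R\}.$$

Put

$$S=\binom{D\rho/\sigma^2}{0}+\binom{\ell}{1}\frac{\eta^\perp}{\omega}.$$

Then $E[f(X)\rho S^\top]=(E[fD^\top],0)$ and $E[\eta S^\top]=(E[U\nabla_\gamma\pi^\top/\pi],1)$. These are the derivatives of the moments. The matrix

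$$\mathcal I=\operatorname{diag}(\mathcal I_\gamma,0)+\omega^{-1}\binom{\ell}{1}\binom{\ell}{1}^{\!\top}$$

is nonsingular. The moments are twice differentiable and vanish only at $\beta_0$, so Assumption 1 holds. Solving $\mathcal I\psi=-S$ gives the stated influence function. It is that of the efficient estimating equations of Morikawa and Kim (2016, Lemma 4.1).

The class (2) is built from orthant indicators and families that are Lipschitz in $\beta$, with envelope $C(1+|TU|)$. So Assumption 2 holds.

Now let $U$ be bounded, so that $R$ is bounded. Any $\langle\lambda,g\rangle$ has the form $f(X)\rho+s\eta$, and at $\beta_0$

$$E\{f\rho+s\eta\}^2=E[(f+sR)^2\sigma^2]+s^2\omega\ge C^{-1}(Ef^2+s^2).$$

Its derivative in $\beta$ is bounded by $C(|f|+|s|)$. So Assumption 3 holds, and Theorems 1 and 2 apply. ∎

**Theorem 4.** In the KS case, Step 5 of Section 8.3 shows that both the restricted and the unrestricted near-minimizers are within $O_p(t)$ of $\beta_0$. In the CvM case both minimizers are consistent by (4), and integrating (17) gives

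$$Q(\beta)-Q(\beta_0)=\delta^\top P_NS+\tfrac12\delta^\top\mathcal I\delta+o_p(t^2+|\delta|^2).$$

This yields the same rate, and also (12). In both cases the statistic is therefore, up to $o_p(1)$, the squared norm of a rank-$k$ orthogonal projection of $\mathcal I^{-1/2}\mathbb G_NS$. This proves (a).

For (b), apply Theorem 2 to $P_N$ and to the bootstrap measure $P_N^*$. This gives $\hat\beta^*-\hat\beta=(P_N^*-P_N)\psi+o_p(N^{-1/2})$. The bootstrap central limit theorem for a mean completes the proof. ∎

### 8.6 Proof of Theorem 5

Let $X$, $Y$ and $T$ be independent fair coins with values in $\{0,1\}$, and let $U=Y$. Take $\pi=1/\{2(1+\gamma)\}$ with $|\gamma|\le1/4$ and $\gamma_0=0$. Put $t=N^{-1/2}$.

The vector $y=P_Ng(\hat\beta)$ has three distinct nontrivial coordinates:

$$y_1=P_N[\rho\,1\{X=0\}],\qquad y_2=P_N\rho,\qquad y_\star=P_N\eta.$$

The norm is either their maximum or a weighted Euclidean norm.

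Suppose that the expansion in Theorem 3 holds. Then $y=O_p(t)$, $y_2=o_p(t)$, and $y_1/t\to N(0,1/4)$ in distribution. With probability tending to one, $\hat\beta$ is interior. The optimality conditions then give a residual $v$, with $\|v\|\le\|y\|$, and a subgradient $\lambda$ of $\|\cdot\|^c$ at $v$, such that

$$y=v+\hat\Omega\lambda,\qquad \lambda_\star=0,\qquad \lambda_1P_N[T1\{X=0\}]+\lambda_2P_NT=0.$$

In particular,

$$\lambda_2=-\{\tfrac12+o_p(1)\}\lambda_1. \tag{18}$$

Since $c\ge2$, we have $|\lambda|\le C\|v\|^{c-1}\le C\|v\|=O_p(t)$ with probability tending to one. Since $\hat\Omega_{12}\to1/2$ and $\hat\Omega_{22}\to1$ in probability, (18) gives $(\hat\Omega\lambda)_2=o_p(t)$. Hence $v_2=o_p(t)$.

On the other hand, $|y_1|\le C\|v\|$. So $\|v\|/t$ is bounded away from zero in probability, and $v_2=o_p(\|v\|)$. For either norm this implies $\lambda\ne0$ and $\lambda_2=o_p(|\lambda|)$. This contradicts (18) and $\lambda_\star=0$. ∎

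### 8.7 Proof of Theorem 6

Put $t=N^{-1/2}$, $\kappa_N=K_N/(2N)$, $\check\rho=\rho(\check\gamma)$ and $\|f\|_N^2=P_Nf^2$. Identify $\mathcal F$ with the closure of its set of sample vectors. By the minimax theorem,

$$Q(\gamma)=\max_{f\in\mathcal F}\big\{P_N[f\rho(\gamma)]-\tfrac12P_N[f^2\check\rho^2]\big\}.$$

The set of maximizers is compact and convex. So if $\hat\gamma$ is interior, Danskin's theorem gives a maximizer $\hat f$ at $\hat\gamma$ with

$$P_N[\hat f\,\nabla_\gamma\rho(\hat\gamma)]=0. \tag{19}$$

Optimality of $\hat f$ gives, for all $f\in\mathcal F$,

$$P_N\big[f\{\rho(\hat\gamma)-\hat f\check\rho^2\}\big]\le P_N\big[\hat f\{\rho(\hat\gamma)-\hat f\check\rho^2\}\big]\le Q(\hat\gamma). \tag{20}$$

We use two facts about $F_N$.

*Concentration.* The maximizer $f^*$ in $F_N$ satisfies $\|f^*\|_N^2\le2F_N$, by optimality along its ray. Changing the $i$th sign lowers $NF_N$ by at most $2|f^*(X_i)|$. The Efron–Stein inequality therefore bounds the conditional variance of $NF_N$ by $4N\kappa_N$. By Chebyshev's inequality,

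$$F_N=o_p(t)\quad\text{implies}\quad\kappa_N=o_p(t). \tag{21}$$

*Multipliers.* Let $m(W)$ be bounded with $E[m\mid X]=0$. For $k\in\{1,2\}$ and $0<\epsilon\le1$,

$$E\Big[\sup_f\{|P_N[mf^k]|-\epsilon\|f\|_N^2\}\ \Big|\ X_1,\dots,X_N\Big]\le C\kappa_N/\epsilon. \tag{22}$$

To prove this, treat the two signs separately, since both suprema are nonnegative. Symmetrize, and apply the contraction inequality, which remains valid with an arbitrary additive term inside the supremum (Meir and Zhang, 2003). This leaves the expectation of $\sup_f\{AP_N[\varepsilon f]-\epsilon\|f\|_N^2\}$ for a constant $A\ge2$. Replacing $f$ by $(2\epsilon/A)f\in\mathcal F$ bounds this supremum by $A^2F_N/(2\epsilon)$.

**Sufficiency.** Suppose that $\kappa_N=o_p(t)$. Use multiples of the components of $a$ near $\gamma_0$, and compactness elsewhere, to find $f_1,\dots,f_J\in\mathcal F$ such that, uniformly in $\gamma$,

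$$\max_j|P_N[f_j\rho(\gamma)]|\ge C^{-1}|\gamma-\gamma_0|-O_p(t). \tag{23}$$

Taking $\epsilon=\sqrt{\kappa_N}$ in (22) gives $\sup_f|P_N[f\rho(\gamma_0)]|=o_p(\sqrt t)$. Hence $\check\gamma-\gamma_0=o_p(\sqrt t)$.

Next apply (22) with $m=\rho(\gamma_0)^2-\sigma^2$ and $k=2$. This gives $P_N[f^2\check\rho^2]\ge C^{-1}\|f\|_N^2-o_p(t)$ uniformly in $f$. Applying it again with $m=\rho(\gamma_0)$ and $k=1$ shows that any maximizer $f$ at $\gamma$ satisfies

$$0\le Q(\gamma)\le C|\gamma-\gamma_0|^2-C^{-1}\|f\|_N^2+o_p(t), \tag{24}$$

uniformly in $\gamma$. In particular, $Q(\hat\gamma)\le Q(\gamma_0)=o_p(t)$.

Using multiples of the $f_j$ as trial functions gives $Q(\gamma)\ge C^{-1}\max_j\{P_N[f_j\rho(\gamma)]\}^2$. By (23), $\hat\gamma-\gamma_0=o_p(\sqrt t)$. By (24), $\|\hat f\|_N=o_p(\sqrt t)$.

Apply (20) to positive and negative multiples of the components of $a$, and subtract (19). This gives

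$$\begin{aligned}P_N[a\rho(\hat\gamma)]&=P_N\big[\hat f\{a\check\rho^2-\nabla_\gamma\rho(\hat\gamma)\}\big]+o_p(t)\\&=P_N\big[\hat f\{a\rho(\gamma_0)^2-\nabla_\gamma\rho(\gamma_0)\}\big]+o_p(t).\end{aligned}$$

The second equality uses the Cauchy–Schwarz inequality and the three rates $o_p(\sqrt t)$. The last expression in braces is bounded and has conditional mean zero. By (22), the right side is therefore $o_p(t)$. Expanding the left side around $\gamma_0$ gives the result.

**Necessity.** Let $T$ be a fair coin independent of $X$, and put $\varepsilon=1-2T$. For $|\gamma|\le1/4$, take

$$\rho(\gamma)=2\{1-2(1+\gamma)T\}=2\{(1+\gamma)\varepsilon-\gamma\}.$$

This model is $\mathcal F$-regular, with $\gamma_0=0$ and $a=-1/2$. If the expansion holds, then $\hat\gamma=O_p(t)$ and $P_N\rho(\hat\gamma)=o_p(t)$.

Equation (19) now reads $P_N[\hat fT]=0$. Hence $P_N[\hat f\rho(\hat\gamma)]=2P_N\hat f$ and $P_N[\hat f\check\rho^2]=4P_N\hat f$. The first inequality in (20), with $f=-1$, then gives

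$$P_N\rho(\hat\gamma)\ge2P_N\hat f\ge Q(\hat\gamma).$$

So $Q(\hat\gamma)=o_p(t)$. Since $\check\rho^2\le9$,

$$Q(\hat\gamma)\ge\sup_f\{2(1+\hat\gamma)P_N[\varepsilon f]-5\|f\|_N^2\}-2\hat\gamma^2\ge\tfrac15F_N-2\hat\gamma^2.$$

The last step replaces $f$ by $(1+\hat\gamma)f/5$. Thus $F_N=o_p(t)$, and (21) gives $K_N=o_p(\sqrt N)$.

**The examples.** Let $\mathcal F$ be Donsker. Then $F_N=O_p(t)$, so $\|f^*\|_N\to0$ in probability. The uniform law of large numbers for $\{f^2\}$ gives $\|f^*\|_{P,2}\to0$ in probability. Asymptotic equicontinuity of the symmetrized empirical process then gives $F_N\le P_N[\varepsilon f^*]=o_p(t)$, and (21) applies. The bounded Lipschitz class on $[0,1]$ is Donsker.

For $r\ge2$, partition $[0,1]^r$ into cubes of side $1/k$, with $k=\lceil N^{1/r}\rceil$. On each cube, let $f$ be the distance to the boundary of that cube, with the sign that makes the cube's contribution to $P_N[\varepsilon f]$ nonnegative. This function is 1-Lipschitz, and $\|f\|_N^2\le k^{-2}$. With probability tending to one, a positive fraction of the observations lie alone in their cube and in its central half. Hence $P_N[\varepsilon f]\ge1/(Ck)$, and $K_N\ge N^{1-1/r}/C$, which is not $o_p(\sqrt N)$. ∎
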